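# A Poisson Transition in the Training of Low-Temperature Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the inverse temperature $\beta$ of attention may grow before the large-depth ODE limit of an AdamW-trained transformer fails. With $L$ layers of $H$ heads, the threshold is $\beta\asymp LH$. We identify the limit of any fixed number of training steps whenever $L,\beta\to\infty$ and $\beta/(LH)\to\kappa\in[0,\infty]$. The hidden states always follow a hardmax mean ODE, but the backpropagated variables have three phases. For $\kappa=0$, they converge to the adjoint of this ODE. For $\kappa=\infty$, they converge to a different ODE, in which the attention weights are not differentiated. For $0<\kappa<\infty$, they converge to a jump process driven by the Poisson cloud of heads whose two largest scores are nearly tied. In this critical phase the law of large numbers fails: after a single AdamW step, the output of the infinitely deep network is random, even given the data.

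## 1 Introduction

Large-depth limits replace a randomly initialised network by a deterministic object. Gibson and Reisinger [12] proved such a limit for attention-only transformers trained with AdamW, showing that the hidden states and adjoint variables jointly approach a forward–backward system of ODEs. Their inverse temperature $\beta$ is fixed. The constants in their proof are at least doubly exponential in $\beta$, so the bound is informative only for $\beta=\mathcal O(\log\log L)$. Yet attention can become nearly one-hot in large models [8]. How large can $\beta$ be before the ODEs stop describing training, and what describes it afterwards?

Theorem 3 answers both questions. The mechanism is as follows. At low temperature, the attention weights of a head respond to small changes of the input only if its two largest scores are within about $1/\beta$ of each other. There are about $LH/\beta$ such heads. Each contributes about $1/(LH)$ to the output of the network, but about $\beta/(LH)$ to its Jacobian. When $\beta\asymp LH$, a few heads that are negligible in the forward pass therefore make the backward pass jump. The optimiser then writes these jumps into the weights of the earlier layers.

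### 1.1 Setup

Fix an embedding dimension $d\ge2$, a head dimension $k\ge2$ and a number of tokens $N\ge 2$. Write $X=(x^1,\dots,x^N)\in(\mathbb R^d)^N$. Token $i$ attends to a non-empty set $I(i)\subseteq[1:N]$. This covers unmasked and causal attention. It also covers mini-batches, by concatenating the prompts and using a block-diagonal mask.

Fix $b\ge0$ and set $\tilde x=(x,b)$. A head has parameters $\theta=(w,v)$, where $w=(Q,K)$ and $v=(V,O)$, with $Q\in\mathbb R^{k\times(d+1)}$ and $K,V,O\in\mathbb R^{k\times d}$. Its output is

$$
f_\beta(X,\theta)^i=O^TV\sum_{j\in I(i)}p_{ij}x^j,\qquad 
p_{ij}=\frac{\exp(\beta\langle Q\tilde x^i,Kx^j\rangle)}{\sum_{l\in I(i)}\exp(\beta\langle Q\tilde x^i,Kx^l\rangle)} .
$$

The choice $b=0$ gives the head of [12], and $b>0$ adds the usual query bias.

We number the $n=LH$ heads layer by layer, and write $r(h)\in[0:L-1]$ for the layer of head $h$. At training step $\tau$, the batch $y_\tau$ propagates according to

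$$
x_{r+1,\tau}=x_{r,\tau}+\frac1n\sum_{h:\,r(h)=r}f_\beta(x_{r,\tau},\theta_{h,\tau}),\qquad x_{0,\tau}=y_\tau. \tag{1}
$$

### 1.2 Related Work

Chizat [7] showed that ResNets with i.i.d. initialisation approach a mean ODE during training, with $LH$ acting as an effective width; see also [6]. Mean-field training of transformers is studied in [2, 11], and with AdamW in [12], which is the closest work to ours. These papers keep the attention temperature fixed and obtain limits that are deterministic given the data. Low-temperature attention is analysed in [1, 16], for the forward pass without training. Random Jacobians of deep transformers appear in [19], at initialisation and fixed temperature, where they come from Brownian noise under the $L^{-1/2}$ residual scaling.

It is known in other fields that differentiating a discretisation can miss the contribution of a switching surface. Stewart and Anitescu [20] showed this for discontinuous ODEs, and recovered correct gradients by smoothing on a scale larger than the time step. The same boundary term appears in Monte Carlo gradient estimation [17], and Suh et al. [21] explained how stiff smooth models hide it in rare, large samples. A related effect at ReLU gates is studied in [23]. Our two extreme phases are instances of this phenomenon. To our knowledge, the threshold $LH$, the critical jump process and the passage of all three phases through training are new.

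The proof uses two classical ideas: Poisson convergence of dependent arrays through their compensators [9], and continuity of product integrals [13].

### 1.3 Our Contributions

- Theorem 3 gives the limit of AdamW training for every growth rate of $\beta$. It allows any mask and any number of heads, including $H=1$.
- Theorem 4 shows that the three phases are distinct under Xavier Uniform initialisation [14], and that the critical phase produces a random trained network.
- Corollary 5 extends the validity of the mean ODE of [12] to all $\beta=o(LH)$, and shows that this range is optimal.

Unlike [12], we keep $N$ and $d$ fixed, give no rate, and treat the adjoint on the sampled batches rather than uniformly over inputs. Conventions are collected in Appendix A.

## 2 Low-Temperature Attention and its Derivatives

Let $\mathcal E$ be the set of triples $e=(i,j,l)$ with $j<l$ in $I(i)$. Define the *gap* $\Delta_e$ by

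$$
z_e(X)=x^j-x^l,\qquad \Delta_e(X,w)=\langle Q\tilde x^i,Kz_e(X)\rangle .
$$

The *pattern* $\sigma(X,w)\in\Sigma:=\prod_iI(i)$ assigns to each $i$ the token with the largest score, with ties broken by the smallest index. A head with frozen pattern $\sigma$ is the linear map $P_\sigma(v)X=(O^TVx^{\sigma(i)})_i$.

Differentiating the softmax gives

$$
D_Xf_\beta(X,\theta)=\mathsf P_\beta(X,\theta)+\beta\sum_{e\in\mathcal E}p_{ij}p_{il}\,M_e(X,\theta). \tag{2}
$$

Here $(\mathsf P_\beta Z)^i=O^TV\sum_jp_{ij}Z^j$. The vector $M_eZ$ has $i$-th block $\langle\nabla_X\Delta_e,Z\rangle\,O^TVz_e$, and its other blocks vanish. We call the two terms of (2) the *value part* and the *score part*. Since $p_{ij}p_{il}\le e^{-\beta|\Delta_e|}$, the score part concentrates near the quadrics $\{w:\Delta_e(X,w)=0\}$.

**Assumption 1 (Initialisation).** The parameters $\theta_h:=\theta_{h,0}=(w_h,v_h)$ are i.i.d. with compactly supported law $\pi=\pi_w\otimes\pi_v$. The law $\pi_w$ has a bounded density $\rho$, which is continuous outside finitely many hyperplanes.

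Xavier Uniform and truncated normal initialisations satisfy this assumption.

Let $\Lambda^\beta_{e,X}(dw,du)$ be $\beta$ times the law of $(w,\beta\Delta_e(X,w))$ under $\pi_w$. The *tie measure* $\Lambda_{e,X}$ is the surface measure on $\{\Delta_e(X,\cdot)=0\}$, weighted by $\rho/|\nabla_w\Delta_e|$. We set it to zero if $z_e(X)=0$.

**Lemma 1.** *Let $X$ range over a compact set on which all $\tilde x^i\neq0$, and suppose $z_e(X)\ne0$.*

1. *The $u$-marginal of $\Lambda^\beta_{e,X}$ has density at most $C/|z_e(X)|$. The mass of $\Lambda_{e,X}$ obeys the same bound.*
2. *$\Lambda_{e,X}$ gives no mass to a hyperplane, or to the zero set of a quadratic form that is not a multiple of $\Delta_e(X,\cdot)$.*
3. *As $X'\to X$ and $\beta\to\infty$, we have $\Lambda^\beta_{e,X'}\to\Lambda_{e,X}\otimes du$ vaguely.*

## 3 Scaling Limits at Low Temperature

### 3.1 The Adjoint Variable

**Assumption 2 (Loss).** The loss $\ell:(\mathbb R^d)^N\to\mathbb R$ has a locally Lipschitz gradient.

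Backpropagation computes

$$
\underline a_{r,\tau}=\underline a_{r+1,\tau}+\frac1n\sum_{h:\,r(h)=r}D_Xf_\beta(x_{r,\tau},\theta_{h,\tau})^T\underline a_{r+1,\tau},\qquad \underline a_{L,\tau}=\nabla\ell(x_{L,\tau}). \tag{3}
$$

As in [12], the parameter gradients are multiplied by $LH$, which gives

$$
g_{h,\tau}=D_\theta f_\beta(x_{r(h),\tau},\theta_{h,\tau})^T\underline a_{r(h)+1,\tau}.
$$

We write $\bar X_{t,\tau}$ for the linear interpolation of $x_{r,\tau}$ at the times $t=r/L$, and set $\bar a_{t,\tau}=\underline a_{\lfloor Lt\rfloor,\tau}$.

### 3.2 Parameter Updates

Fix a horizon $T$, a weight decay $\lambda\geq 0$, and step sizes $\eta_\tau>0$ with $\eta_\tau\lambda<1$. AdamW [18] performs the update

$$
\theta_{h,\tau+1}=(1-\eta_\tau\lambda)\theta_{h,\tau}-\eta_\tau\Psi_\tau(g_{h,0},\dots,g_{h,\tau}),\qquad \Psi_\tau=\frac{\mathsf m_\tau}{\sqrt{\mathsf v_\tau}+\varepsilon}, \tag{4}
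$$

where $\varepsilon>0$ is fixed. The map $\Psi_\tau$ acts block by block. A block is either a single coordinate or, in the blockwise variant [12, 22], one of the four matrices. On each block, $\mathsf m_\tau$ and $\mathsf v_\tau$ are the bias-corrected exponential averages of the gradients and of their squared norms, with decay rates in $(0,1)$.

Thus $\mathsf m_\tau$ is linear in the gradient history of the block, and $\sqrt{\mathsf v_\tau}$ is a norm of that history. It follows that $\Psi_\tau$ is bounded and Lipschitz. A block whose gradients vanish is simply multiplied by $\alpha_\tau=\prod_{s<\tau}(1-\eta_s\lambda)$.

**Assumption 3 (Data).** The batches $y_0,\dots,y_T$ are i.i.d. and independent of the initialisation. They have a bounded density supported in a compact set $\mathcal Y$.

Let $R_0$ bound the token norms on $\mathcal Y$, and put $R_\theta=\max_{\operatorname{supp}\pi_v}|v|+\sum_{\tau<T}\eta_\tau\sup|\Psi_\tau|$. By Grönwall's lemma, no token moves further than $R_1=R_0(e^{R_\theta^2}-1)$, whatever the value of $\beta$. Hardmax attention is singular at a zero query, which we exclude as follows.

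**Assumption 4 (Non-vanishing queries).** Either $b>0$, or every token of every $y\in\mathcal Y$ has norm greater than $R_1$.

All trajectories then stay in the interior of a fixed compact set $\mathcal X$ on which every $\tilde x^i\ne0$. With a query bias, no restriction is placed on the size of the weights.

### 3.3 Continuous Time Models

Fix $\kappa\in[0,\infty]$. We define the *$\kappa$-system* by induction on $\tau$. Suppose that the paths $(X_{\cdot,s},a_{\cdot,s})_{s<\tau}$ are known.

**Parameters.** For $\theta=(w,v)$, let $v_{t,\tau}(\theta)$ be the result of applying (4) to $v$, where the gradient at step $s$ is that of

$$
v'\mapsto\langle a_{t,s},P_{\sigma(X_{t,s},w)}(v')X_{t,s}\rangle
$$

evaluated at $v'=v_{t,s}(\theta)$.

**Forward equation.** Set

$$
B_{t,\tau}(X)=\int P_{\sigma(X,w)}(v_{t,\tau}(\theta))\,\pi(d\theta),\qquad F_{t,\tau}(X)=B_{t,\tau}(X)X,
$$

and solve

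$$
\dot X_{t,\tau}=F_{t,\tau}(X_{t,\tau}),\qquad X_{0,\tau}=y_\tau. \tag{5}
$$

**Backward equation.** On the space of quadruples $(t,\theta,e,u)$, with counting measure in $e$, let

$$
\zeta_\tau=dt\,\Lambda_{e,X_{t,\tau}}(dw)\,\pi_v(dv)\,du .
$$

With $\kappa_\tau=\alpha_\tau^2\kappa$, define

$$
\xi_\tau=\begin{cases}\zeta_\tau,&\kappa=0,\\ \kappa_\tau\Pi_\tau,&0<\kappa<\infty,\\ 0,&\kappa=\infty.\end{cases}
$$

Here, given the earlier steps and $y_\tau$, $\Pi_\tau$ is a Poisson random measure with intensity $\zeta_\tau/\kappa_\tau$.

Let $\chi_e(X,w)$ be the indicator that $\sigma(X,w)(i)\in\{j,l\}$, and put

$$
\varsigma(u)=\frac{e^u}{(1+e^u)^2},\qquad J_{t,\tau}(X,\theta,e)=\chi_e(X,w)\,M_e\big(X,(w,v_{t,\tau}(\theta))\big).
$$

The limiting adjoint is the càdlàg solution of

$$
a_{t,\tau}=\nabla\ell(X_{1,\tau})+\int_{(t,1]}A_\tau(dt')^Ta_{t',\tau}, \tag{6}
$$

where

$$
A_\tau(dt)=B_{t,\tau}(X_{t,\tau})\,dt+\int_{\theta,e,u}\varsigma(u)J_{t,\tau}(X_{t,\tau},\theta,e)\,\xi_\tau(dt,d\theta,de,du).
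$$

We call $X$ *regular at $(t,\tau)$* if the quadratic forms $\Delta_e(X,\cdot)$, $e\in\mathcal E$, are non-zero and pairwise non-proportional, and none is a multiple of an earlier form $\Delta_{e'}(X_{t,s},\cdot)$, $s<\tau$. A path is *collision-free* if no $z_e$ vanishes along it.

**Proposition 2.** *Under Assumptions 1–4, the $\kappa$-system has a unique solution, and the following hold.*

1. *$F_{t,\tau}$ is Lipschitz on $\mathcal X$, with a deterministic constant. The regular points form an open set of full measure, on which $F_{t,\tau}$ is $C^1$ and*
$$
DF_{t,\tau}=B_{t,\tau}+S_{t,\tau},\qquad S_{t,\tau}(X)=\sum_e\iint J_{t,\tau}(X,\theta,e)\,\Lambda_{e,X}(dw)\,\pi_v(dv).
$$
2. *Given the earlier steps, $X_{t,\tau}$ has a bounded density. The path $X_{\cdot,\tau}$ is almost surely collision-free.*
3. *If $\kappa<\infty$, the mean of $a_{\cdot,\tau}$ given the earlier steps and $y_\tau$ solves the adjoint equation $\dot a=-DF_{t,\tau}(X_{t,\tau})^Ta$.*

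Thus (6) is the exact adjoint of (5) when $\kappa=0$, and an unbiased random estimate of it when $0<\kappa<\infty$. When $\kappa=\infty$, the boundary term $S$ is lost, as if a stop-gradient had been placed on the attention weights.

### 3.4 Main Results

Let $\bar\varphi_\tau:\mathcal Y\to(\mathbb R^d)^N$ be the input–output map of the network after $\tau$ updates, and let $\varphi_\tau$ be the time-one flow of $F_{\cdot,\tau}$. Hidden states and input–output maps carry the uniform topology. Adjoints carry the Skorokhod $J_1$ topology.

**Theorem 3.** *Suppose that Assumptions 1–4 hold. Consider any sequence with $L\to\infty$, $H\ge1$, $\beta\to\infty$ and $\beta/(LH)\to\kappa\in[0,\infty]$. Then*

$$
\big(y_\tau,\bar X_{\cdot,\tau},\bar a_{\cdot,\tau},\bar\varphi_\tau\big)_{\tau\le T}\ \Longrightarrow\ \big(y_\tau,X_{\cdot,\tau},a_{\cdot,\tau},\varphi_\tau\big)_{\tau\le T},
$$

*where the right-hand side is the $\kappa$-system. If $\kappa\in\{0,\infty\}$ and both systems use the same data, the convergence holds in probability, uniformly in $t$.*

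*Moreover, outside a set of $\mathcal O_{\mathbb P}(LH\beta^{-1}\log^2\beta)$ heads, the queries and keys only undergo weight decay: the maximum of $|w_{h,\tau}-\alpha_\tau w_h|$ over the remaining heads is $o_{\mathbb P}(\beta^{-m})$ for every $m$.*

The next result separates the three phases.

**Theorem 4.** *Suppose that Assumptions 1–4 hold with $T\ge1$ and $I(i)=[1:N]$. Let all parameter entries be initialised independently and uniformly on intervals symmetric about zero. Suppose that the data density is positive on a non-empty open set on which $\nabla\ell\ne0$.*

1. *Let $0<\kappa<\infty$. For almost every $y_0$ with $\nabla\ell(y_0)\ne0$, neither the adjoint $a_{\cdot,0}$ nor the trained output $\varphi_1(y_0)$ is deterministic given $y_0$.*
2. *If $\eta_0$ is small enough, the adjoints $a_{\cdot,1}$ of the $0$-system and the $\infty$-system differ with positive probability.*

Finally, let $(X^\beta,a^\beta)$ be the mean ODE of [12] at inverse temperature $\beta$:

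$$
\dot X^\beta_{t,\tau}=\int f_\beta(X^\beta_{t,\tau},\theta^\beta_{t,\tau})\,d\pi,\qquad 
\dot a^\beta_{t,\tau}=-\int D_Xf_\beta(X^\beta_{t,\tau},\theta^\beta_{t,\tau})^Ta^\beta_{t,\tau}\,d\pi .
$$

The boundary conditions are $X^\beta_{0,\tau}=y_\tau$ and $a^\beta_{1,\tau}=\nabla\ell(X^\beta_{1,\tau})$. The parameter $\theta^\beta_{t,\tau}$ is obtained from $\theta\sim\pi$ by (4), with gradients $D_\theta f_\beta(X^\beta_{t,s},\theta^\beta_{t,s})^Ta^\beta_{t,s}$.

**Corollary 5.** *Suppose that Assumptions 1–4 hold and $L\to\infty$. If $\beta=o(LH)$, then*

$$
\max_{\tau\le T}\sup_{t\in[0,1]}\Big(|\bar X_{t,\tau}-X^\beta_{t,\tau}|+|\bar a_{t,\tau}-a^\beta_{t,\tau}|\Big)\to0\quad\text{in probability}. \tag{7}
$$

*In the setting of Theorem 4 with $\eta_0$ small enough, (7) holds if and only if $\beta=o(LH)$.*

### 3.5 Sketch Proof

At initialisation, a head is independent of its input, and near ties are easy to count. After one update, every head depends on all the others. Coupling with independent mean-field heads, as in [7, 12], incurs errors of order $n^{-1/2}$. This is too coarse, because the critical phase requires the gaps to be resolved at scale $1/n$.

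We instead construct a hybrid network, in which a head uses its frozen pattern until it first comes close to a tie. It agrees with the true network up to errors smaller than every power of $1/\beta$ (Lemma 9). Training the hybrid network reveals almost nothing about the queries and keys of most heads. Given everything computed so far, they remain exactly independent, each distributed as $\pi_w$ conditioned on its past patterns (Lemma 6).

The few heads that have been close to a tie may have received large query and key updates, and we have no control on their law. For these heads we use the randomness of the new batch. The forward map is injective up to a polynomially small scale, so the new hidden states are unlikely to put them close to a tie again (Lemmas 7 and 8).

For the other heads, averaging over past patterns undoes the conditioning. The compensator of the near ties therefore converges to $\zeta_\tau$. One Laplace transform computation then yields all three phases.

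## 4 Conclusion and Future Work

The mean ODE describes AdamW training up to $\beta=o(LH)$, and in general no further. The failure starts in the backward pass, and at the threshold it makes the trained function depend on the random seed.

We have not determined the threshold for convergence of the adjoint uniformly over inputs. It may be smaller, since an input can be chosen to put many heads near a tie. Our proof also relies on fresh batches and on a fixed $\varepsilon>0$. Repeated data and the regime $\varepsilon\to0$, in which Adam amplifies exponentially small query and key gradients, remain open.

## Appendix A Notation & Conventions

Constants $c,C>0$ may depend on all fixed quantities, but not on $L,H,\beta$. We write $Z=\mathcal O_{\mathbb P}(c_n)$ if $Z/c_n$ is tight. Put $t_h=(r(h)+1)/L$. By the law of large numbers,

$$
\mathcal P^n:=\frac1n\sum_h\delta_{(t_h,\theta_h)}\to dt\otimes\pi\quad\text{weakly, in probability}.
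$$

Functions $\phi_n$ *converge continuously* to $\phi$ at $z$ if $\phi_n(z_n)\to\phi(z)$ whenever $z_n\to z$. We use the following standard facts.

- **Continuous mapping [3, 15].** Suppose that finite measures $\mu_n$ converge weakly to $\mu$, and that uniformly bounded functions $\phi_n$, defined on the supports of $\mu_n$, converge continuously to $\phi$ at $\mu$-almost every point. Then $\int\phi_n\,d\mu_n\to\int\phi\,d\mu$.
- **Laplace functionals [15].** Random measures satisfy $\xi^n\Rightarrow\xi$ in the vague topology if $\mathbb Ee^{-\xi^n(\phi)}\to\mathbb Ee^{-\xi(\phi)}$ for all continuous, compactly supported $\phi\ge0$.
- **Sublevel sets [5].** If a polynomial $P$ of degree at most two has coefficient norm $\|P\|$, then on a fixed ball
$$
\operatorname{Leb}\{|P|\le s\}\le C(s/\|P\|)^{1/2}. \tag{8}
$$

## Appendix B Ties and the Well-Posedness of the Limit

**Proof of Lemma 1.** The vectors $q=Q\tilde x^i/|\tilde x^i|$ and $q'=Kz_e/|z_e|$ form $2k$ of the coordinates of $w$ in an orthonormal basis. Call the other coordinates $w'$. Then $\Delta_e=c_0\langle q,q'\rangle$, where $c_0=|\tilde x^i||z_e|$.

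This form has rank $2k\ge4$, so it is irreducible. Its zero set therefore meets the zero set of any polynomial that it does not divide in codimension at least two [4]. Such an intersection has zero surface measure, which proves part 2.

For $q\ne0$, substitute $q'=q^\perp+uq/(\beta c_0|q|^2)$, with $q^\perp\perp q$. This gives

$$
\int\phi\,d\Lambda^\beta_{e,X}=\int\frac{\phi(w,u)\rho(w)}{c_0|q|}\,du\,dq^\perp dq\,dw'.
$$

Since $k\ge2$, the function $1/|q|$ is locally integrable. This proves the density bound in part 1.

The basis can be chosen locally continuously in $X$. By the previous paragraph but one, $\rho$ is continuous at almost every point of the quadric. Dominated convergence therefore replaces $q'$ by $q^\perp$ as $X'\to X$ and $\beta\to\infty$. The coarea formula [10] identifies the limit as $\Lambda_{e,X}\otimes du$. This proves part 3 and the mass bound. ∎

Let $c_e(w)$ be the coefficient norm of the polynomial $X\mapsto\Delta_e(X,w)$, and define the envelope

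$$
E(X,w)=\beta\sum_ec_e(w)\,|z_e(X)|\,e^{-\beta|\Delta_e(X,w)|}.
$$

The score part of (2) has norm at most $CE(X,w)$. Moving $X$ by $1/\beta$ changes $\Delta_e$ and $z_e$ by at most $C/\beta$. Together with Lemma 1(1), this gives, on a neighbourhood of $\mathcal X$,

$$
\sup_{|X'-X|\le1/\beta}\|D_Xf_\beta(X',\theta)\|\le C(1+E(X,w)),\qquad \int E(X,\alpha_\tau w)\,\pi_w(dw)\le C. \tag{9}
$$

We also record an elementary limit. Suppose that $\Delta_e(X,w)=0$ and that all other gaps at $(X,w)$ are non-zero. If $(X',w')\to(X,w)$, $\beta\to\infty$ and $\beta\Delta_e(X',w')\to u$, then the weights at $(X',w')$ satisfy

$$
p_{ij}p_{il}\to\varsigma(u)\chi_e(X,w). \tag{10}
$$

**Proof of Proposition 2.** We argue by induction on $\tau$. Let

$$
F^\beta(X)=\int f_\beta\big(X,(w,v_{t,\tau}(\theta))\big)\,\pi(d\theta).
$$

For almost every $w$, ties occur only between coinciding tokens. Hence $F^\beta\to F_{t,\tau}$ pointwise. By (9), $\|DF^\beta\|\le C$ on a neighbourhood of $\mathcal X$. As $F_{t,\tau}$ is also bounded, it is Lipschitz on $\mathcal X$.

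Two non-zero gap forms are proportional only if their vectors $\tilde x^i$ are parallel and their vectors $z_e$ are parallel. Since $d\ge2$, the regular points form an open set of full measure.

Let $X$ be regular. By Lemma 1(2), at $\Lambda_{e,X}$-almost every $w$ the other gaps are non-zero and $v_{t,\tau}$ is continuous. Now apply Lemma 1(3) and (10), using $p_{ij}p_{il}\le e^{-|u|}$ for the tails and $\int\varsigma=1$. This shows that $DF^\beta$ converges continuously to $B_{t,\tau}+S_{t,\tau}$ on the regular set. The convergence is therefore locally uniform, which proves part 1.

Equation (5) now has a unique solution, and its flow is bi-Lipschitz. The density bound in part 2 follows from Assumption 3. If $\min_t|z_e(X_{t,\tau})|\le\epsilon$, then $|z_e|\le C\epsilon$ at one of $\mathcal O(1/\epsilon)$ grid times. This has probability at most $C\epsilon^{d-1}$, so the path is almost surely collision-free.

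Finally, $\|J\|\le C|z_e|$, so Lemma 1(1) gives $\int\varsigma\|J\|\,d\zeta_\tau\le C$. Thus $A_\tau$ almost surely has finite variation, and the unique solution of (6) is the series

$$
a_{t,\tau}=\sum_{m\ge0}\int_{t<t_1<\dots<t_m\le1}A_\tau(dt_1)^T\cdots A_\tau(dt_m)^T\,\nabla\ell(X_{1,\tau}).
$$

The times in each integral are distinct, and the factorial moment measures of a Poisson process are the powers of its intensity. For $\kappa<\infty$, taking conditional means therefore replaces each $A_\tau(dt)$ by $(B_{t,\tau}+S_{t,\tau})(X_{t,\tau})\,dt$. The $m$-th term has expected norm at most $C^{m+1}/m!$, which justifies exchanging sum and expectation. By parts 1 and 2, $X_{t,\tau}$ is regular for almost every $t$, and part 3 follows. ∎

## Appendix C The Hybrid Network

Throughout Appendices C and D, we work along a sequence as in Theorem 3. Set

$$
\omega=\beta^{-1}\log^2\beta,\qquad\delta=\min(n,\beta)^{-1/5},
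$$

so that $\omega=o(\delta)$. Define the *label* $\operatorname{lab}(X,w)$ to be $*$ if $\min_e|\Delta_e(X,w)|\le\omega$, and $\sigma(X,w)$ otherwise.

The hybrid network uses the same initialisation, data and optimiser as the true network. Its variables carry hats. At step $\tau$, each head that is not yet flagged receives the label $\operatorname{lab}(\hat x_{r(h),\tau},w_h)$, computed from its *initial* query and key matrices.

- If the label is $*$, the head becomes *flagged*. At this step and all later ones, it uses $f_\beta$ and its exact derivatives.
- If the label is $\sigma$, the head uses the map $(X,\theta)\mapsto P_\sigma(v)X$ and its derivatives. In particular, its $w$-gradient is zero.

At step $\tau$, a head is *old* if it was flagged at an earlier step, and *fresh* otherwise. Fresh heads satisfy $\hat w_{h,\tau}=\alpha_\tau w_h$. The output and first derivatives used by an unflagged head therefore differ from those of $f_\beta$ by at most

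$$
\epsilon_*=C\beta\exp(-\alpha_T^2\log^2\beta),
$$

which is $o(\beta^{-m})$ for every $m$.

### C.1 Conditional Independence

First reveal all the $v_h$. Then, at each step $\tau$, reveal $y_\tau$, followed by the labels in increasing order of $h$. Whenever a head becomes flagged, reveal its $w_h$ as well. Let $\mathcal F_{\tau,h}$ be the information available just before head $h$ is processed at step $\tau$.

The state $\hat x_{r(h),\tau}$ is $\mathcal F_{\tau,h}$-measurable. At the end of a step, the revealed information also determines all hybrid adjoints and gradients of that step, because an unflagged head enters them only through its label and $v$-parameters.

For a head that is fresh at step $\tau$, define its *cell*

$$
C_h=\{w:\ \operatorname{lab}(\hat x_{r(h),s},w)=\operatorname{lab}(\hat x_{r(h),s},w_h)\text{ for all }s<\tau\}.
$$

**Lemma 6.** *If $h$ is fresh at step $\tau$, the law of $w_h$ given $\mathcal F_{\tau,h}$ is $\pi_w(\,\cdot\mid C_h)$. Moreover,*

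$$
\mathbb E\big[\mathbb 1_{\{h\text{ fresh}\}}\,\pi_w(C_h)^{-1}\big]\le|\Sigma|^\tau .
$$

*Proof.* We claim that, at each stage, the unrevealed $w_h$ are conditionally independent, each with law $\pi_w$ conditioned on the set of values consistent with its own labels. This holds initially, and revealing an independent batch does not affect it. Processing a head reveals the value of an already known function of a single $w_h$. This conditions one factor of the product law and leaves the others unchanged. The claim follows by induction.

At the next step, the label $\sigma$ replaces $C_h$ by a subset $C_h^\sigma$, with probability $\pi_w(C_h^\sigma)/\pi_w(C_h)$. Each $\sigma\in\Sigma$ thus contributes at most $1/\pi_w(C_h)$ to the conditional mean of the new inverse mass. Iterating gives the bound. ∎

### C.2 Anti-Concentration

Let $\mathcal H_\tau$ be generated by the full initialisation and $y_0,\dots,y_{\tau-1}$. Write $U^\delta$ for the $\delta$-neighbourhood of a set $U$.

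**Lemma 7.** *Suppose that the number of old heads at step $\tau$ is $\mathcal O_{\mathbb P}(n\omega)$. Then, on an $\mathcal H_\tau$-measurable event of probability tending to one, every layer $r$ and Borel set $U$ satisfy*

$$
\mathbb P(\hat x_{r,\tau}\in U\mid\mathcal H_\tau)\le C\operatorname{Leb}(U^\delta).
$$

*Proof.* Group the layers into blocks $\mathcal B$ according to the value of $\lfloor r/(L\delta)\rfloor$. There are $\mathcal O(1/\delta)$ blocks, each with $|\mathcal B|/L\le\delta+1/L$. The hidden states at two layers of one block differ by at most $C\delta$.

We first show that, with probability tending to one, all $\mathcal B$, $e$, $X\in\mathcal X$ and $s\ge\delta$ satisfy

$$
\frac1n\sum_{h:\,r(h)\in\mathcal B}|z_e(X)|\,\mathbb 1\{|\Delta_e(X,w_h)|\le s\}\le Cs\frac{|\mathcal B|}{L}+\delta^2. \tag{11}
$$

For fixed arguments, Lemma 1(1) bounds the mean by the first term on the right. By Hoeffding's inequality, an excess of $\delta^2$ has probability at most $e^{-cn\delta^4}\le e^{-c/\delta}$. Take a union bound over the blocks, over $e$, and over $\delta$-nets in $X$ and bounded $s$. The number of cases is polynomial in $1/\delta$. Rounding to the nets only changes $C$, and large $s$ is trivial. This proves (11).

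Intersect this event with the event that there are at most $n\delta$ old heads. Run step $\tau$ on two inputs $y,y'\in\mathcal Y$, with trajectories $\hat x_r,\hat x'_r$. For a block with first layer $r_0$, put

$$
X=\hat x_{r_0},\qquad s=|\hat x_{r_0}-\hat x'_{r_0}|+\delta .
$$

Within the block, both trajectories stay within $Cs$ of $X$.

Consider a fresh head in the block, and let $C'$ be a large constant. A token that trails the winner by more than $C's$ at $X$ trails it by more than $\delta$ along both trajectories. It then receives weight at most $e^{-c\beta\delta}\le\delta$. Hence both outputs of this head differ from $P_{\sigma(X,w_h)}(\hat v_{h,\tau})X$ by at most

$$
Cs+C\sum_e|z_e(X)|\,\mathbb 1\{|\Delta_e(X,w_h)|\le C's\}.
$$

By (11), the change of $\hat x_r-\hat x'_r$ across the block, or across any initial part of it, is at most

$$
Cs\,|\mathcal B|/L+C\delta^2+Cn^{-1}\#\{\text{old heads in }\mathcal B\}.
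$$

Eventually $C|\mathcal B|/L\le1/2$. Iterating over the blocks then gives

$$
|\hat x_r-\hat x_r'|\ge c|y-y'|-C\delta .
$$

The preimage of a ball of radius $\delta$ therefore has diameter at most $C\delta$. By Assumption 3, it has probability at most $C\delta^{Nd}$. Finally, $U$ is covered by at most $C\delta^{-Nd}\operatorname{Leb}(U^\delta)$ such balls. ∎

**Lemma 8.** *Write $E_h=E(\hat x_{r(h),\tau},\hat w_{h,\tau})$. For every $\tau\le T$, the number of heads flagged by the end of step $\tau$ is $\mathcal O_{\mathbb P}(n\omega)$, and*

$$
\mathbb E\Big[\frac1n\sum_{h\text{ fresh}}E_h\Big]\le C,\qquad \frac1n\sum_{h\text{ old}}E_h\to0\quad\text{in probability}.
$$

*Proof.* We argue by induction on $\tau$. There are no old heads at step $0$, and at later steps the inductive hypothesis bounds their number. Hence Lemma 7 applies.

By Lemmas 1(1) and 6, the expected number of heads that become flagged at a layer with $\min_e|z_e(\hat x_{r,\tau})|\ge\epsilon$ is at most $Cn\omega/\epsilon$. Applying Lemma 7 at $\mathcal O(1/\epsilon)$ layers gives

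$$
\mathbb P\Big(\min_{r,e}|z_e(\hat x_{r,\tau})|<\epsilon\Big)\le C\epsilon^{-1}(\epsilon+\delta)^d+o(1).
$$

Since $d\ge2$ and $\epsilon$ is arbitrary, the bound on the number of flagged heads follows. The estimate for fresh heads follows from (9) and Lemma 6.

For the old heads, we split the sequence into two cases. If $\beta>n^2$, then $n\omega\to0$, so with probability tending to one there are no old heads.

If $\beta\le n^2$, then $\delta\le\beta^{-1/10}$. The set of old heads and their parameters are $\mathcal H_\tau$-measurable. On the event of Lemma 7, inequality (8) gives

$$
c_e(\hat w_{h,\tau})\,\mathbb P\big(|\Delta_e(\hat x_{r(h),\tau},\hat w_{h,\tau})|\le\delta\ \big|\ \mathcal H_\tau\big)\le C\sqrt\delta .
$$

Hence $\mathbb E[E_h\mid\mathcal H_\tau]\le C\beta(\sqrt\delta+e^{-\beta\delta})\le C\beta\sqrt\delta$. On this event, the conditional mean of $n^{-1}\sum_{\rm old}E_h$ is

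$$
\mathcal O_{\mathbb P}(\omega\beta\sqrt\delta)=\mathcal O_{\mathbb P}(\beta^{-1/20}\log^2\beta),
$$

which tends to zero. ∎

### C.3 Comparison with the True Network

**Lemma 9.** *Up to step $T$, the largest difference between corresponding states, adjoints or parameters of the true and hybrid networks is $o_{\mathbb P}(\beta^{-m})$ for every $m$.*

*Proof.* Let $\epsilon_\tau$ be $\epsilon_*$ plus the largest difference between the parameters at step $\tau$ or the gradients before step $\tau$. Thus $\epsilon_0=\epsilon_*$. By Lemma 8, the quantity $\Upsilon=\exp(C+Cn^{-1}\sum_hE_h)$ is tight.

On bounded sets, the first and second derivatives of $f_\beta$ in $(X,\theta)$ are $\mathcal O(\beta)$ and $\mathcal O(\beta^2)$, respectively. Put $d_r=|x_{r,\tau}-\hat x_{r,\tau}|$. While $d_r\le1/\beta$, (9) gives

$$
d_{r+1}\le\Big(1+\frac Cn\sum_{h:\,r(h)=r}(1+E_h)\Big)d_r+\frac{C\beta\epsilon_\tau}{L}.
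$$

Suppose that $C\Upsilon^3\beta^4\epsilon_\tau\le1$ for a large constant $C$. Induction on $r$ then yields $d_r\le C\Upsilon\beta\epsilon_\tau\le 1/\beta$.

Consequently, the Jacobians used by corresponding heads differ by at most $C\Upsilon\beta^3\epsilon_\tau\le1$. All propagators of both backward recursions thus have norm at most $C\Upsilon$, and the adjoints differ by at most $C\Upsilon^3\beta^3\epsilon_\tau$. The gradients differ by at most $C\Upsilon^3\beta^4\epsilon_\tau$. Since $\Psi_\tau$ is Lipschitz,

$$
\epsilon_{\tau+1}\le C\Upsilon^3\beta^4\epsilon_\tau .
$$

By induction on $\tau$, we obtain $\epsilon_\tau=\mathcal O_{\mathbb P}(\beta^{4\tau}\epsilon_*)$, and the smallness condition holds with probability tending to one. ∎

## Appendix D Proof of Theorem 3

Lemmas 8 and 9 already prove the assertion about queries and keys. They also allow us to replace the true paths by the interpolated hybrid paths $(\hat X_{\cdot,\tau},\hat a_{\cdot,\tau})$.

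### D.1 The Forward Pass

**Lemma 10.** *Consider a deterministic sequence of realisations such that:*

- *$\mathcal P^n\to dt\otimes\pi$;*
- *the number of old heads at step $\tau$ is $o(n)$;*
- *the hybrid paths before step $\tau$ converge to $(X_{\cdot,s},a_{\cdot,s})_{s<\tau}$, with each $X_{\cdot,s}$ collision-free.*

*If step $\tau$ is run on inputs $y^n\to y$ in $\mathcal Y$, then the hidden states converge uniformly to the solution $X$ of (5) started at $y$. The same holds for the true network, provided that its parameters are uniformly within $o(1)$ of the hybrid parameters.*

*If $X$ is collision-free, then $n^{-1}$ times the sum of the hybrid value parts over $t_h\le t$ converges uniformly to $\int_0^tB_{t',\tau}(X_{t'})\,dt'$.*

*Proof.* The paths are uniformly Lipschitz. Let $X$ be a limit point. At $dt\otimes\pi$-almost every $(t,\theta)$, the earlier adjoints are continuous at $t$, all earlier gaps are non-zero, and $\Delta_e(X_t,w)\ne0$ unless $z_e(X_t)=0$.

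Take fresh heads with $(t_h,\theta_h)$ converging to such a point. Their earlier labels are eventually $\sigma(X_{t,s},w)$, so $\hat v_{h,\tau}\to v_{t,\tau}(\theta)$. Their outputs, whether computed by softmax or by a frozen pattern, converge to $P_{\sigma(X_t,w)}(v_{t,\tau}(\theta))X_t$. This remains true if the parameters are perturbed by $o(1)$.

Outputs are bounded, so the old heads are negligible. By continuous mapping, $X$ solves the integral form of (5), whose solution is unique. The same argument applies to the value parts when there are no collisions. ∎

### D.2 Conditioning on the Earlier Steps

We prove by induction on $\tau$ that $(y_s,\hat X_{\cdot,s},\hat a_{\cdot,s})_{s\le\tau}$ converges in law to the $\kappa$-system. Assume this for the steps before $\tau$, which is vacuous for $\tau=0$. Define

$$
\mathcal D^n=\frac1n\sum_{h\text{ fresh}}\frac{\delta_{t_h}}{\pi_w(C_h)},\qquad 
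\iota^n=\mathbb E\Big[1\wedge\Big(\operatorname{dist}(\mathcal P^n,dt\otimes\pi)+\frac1n\sum_{h\text{ old}}(1+E_h)\Big)\ \Big|\ \mathcal F_{\tau,1}\Big],
$$

where $\operatorname{dist}$ metrises weak convergence. By Lemma 6, the random measures $\mathcal D^n$ are tight. By Lemma 8, $\iota^n\to0$ in probability.

Pass to a subsequence along which the earlier data and paths, $\mathcal D^n$ and $y_\tau$ converge jointly in law. Call the limit of $\mathcal D^n$ by $\mathcal D$. In the limit, $y_\tau$ is still independent of the other variables. Define $X_{\cdot,\tau}$ by (5). Proposition 2 and Fubini's theorem show that, almost surely,

$$
\text{the paths }X_{\cdot,s},\ s\le\tau,\text{ are collision-free, and }X_{t,\tau}\text{ is regular for }(dt+\mathcal D)\text{-a.e. }t. \tag{12}
$$

By Skorokhod's representation theorem, we may now fix a deterministic sequence of values of the information $\mathcal F_{\tau,1}$ along which these variables converge, $\iota^n\to0$, and (12) holds. It suffices to show that the conditional law of $(\hat X_{\cdot,\tau},\hat a_{\cdot,\tau})$ converges to the law prescribed by (5)–(6). That law does not involve $\mathcal D$, so the choice of subsequence is immaterial.

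In Sections D.3–D.5, all probabilities are conditional in this sense. By Lemma 10, $\hat X_{\cdot,\tau}\to X_{\cdot,\tau}$ in probability.

### D.3 The Intensity of Near Ties

Put $\tilde\beta=\alpha_\tau^2\beta$ and $\kappa^n=\tilde\beta/n$, so that $\kappa^n\to\kappa_\tau$. Define

$$
\xi^n=\kappa^n\sum_{h\text{ fresh}}\sum_e\delta_{(t_h,\theta_h,e,u_{h,e})},\qquad u_{h,e}=\tilde\beta\Delta_e(\hat x_{r(h),\tau},w_h).
$$

By Lemma 6, replacing each summand by its mean given $\mathcal F_{\tau,h}$ produces the compensator

$$
\zeta^n=\frac1n\sum_{h\text{ fresh}}\sum_e\delta_{(t_h,v_h,e)}\otimes\frac{\mathbb 1_{C_h}(w)}{\pi_w(C_h)}\,\Lambda^{\tilde\beta}_{e,\hat x_{r(h),\tau}}(dw,du).
$$

**Lemma 11.** *We have $\zeta^n\to\zeta_\tau$ vaguely, in probability.*

*Proof.* The only remaining randomness in $\zeta^n$ is the path $\hat X_{\cdot,\tau}$. We may therefore replace this path by any deterministic sequence converging uniformly to $X_{\cdot,\tau}$.

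The limit path is collision-free, so the convergence in Lemma 1(3) is uniform in $t$. Bounding $\mathbb 1_{C_h}$ by one shows that $(\zeta^n)$ is vaguely relatively compact. It also shows that every limit point, after integrating out $v$, is dominated by

$$
\mathcal D(dt)\,\Lambda_{e,X_{t,\tau}}(dw)\,du .
$$

Let $\mathcal U$ be the open set of pairs $(t,w)$ such that $w$ avoids the hyperplanes of Assumption 1, $\rho(w)>0$, and all earlier gaps $\Delta_{e'}(X_{t,s},w)$ are non-zero. By (12) and Lemma 1(2), both $\zeta_\tau$ and every limit point are carried by $\mathcal U$. It remains to identify the limit near each $(t_0,w_0)\in\mathcal U$.

Let $\boldsymbol\sigma=(\sigma(X_{t_0,s},w_0))_{s<\tau}$. For large $n$ and $(t_h,w)$ in a small neighbourhood of $(t_0,w_0)$, we have $w\in C_h$ exactly when the past labels of $h$ are $\boldsymbol\sigma$. Define

$$
m(t)=\pi_w\{w:(\sigma(X_{t,s},w))_{s<\tau}=\boldsymbol\sigma\}.
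$$

This function is continuous, and it is positive near $t_0$ because $\rho>0$ near $w_0$. The earlier gaps have bounded densities and $\omega\to0$. Hence $\pi_w(C_h)-m(t_h)\to0$ uniformly over the heads with labels $\boldsymbol\sigma$.

On the other hand, the convergence of $\mathcal P^n$ and continuous mapping give

$$
\frac1n\sum_{h\text{ with labels }\boldsymbol\sigma}\delta_{(t_h,v_h)}\to m(t)\,dt\,\pi_v(dv).
$$

The left-hand side is fixed by our conditioning, so this convergence is deterministic. The two factors $m(t)$ cancel in $\zeta^n$. By Lemma 1(3), the local limit is $\zeta_\tau$. ∎

### D.4 The Three Phases

**Lemma 12.** *We have $\xi^n\Rightarrow\xi_\tau$ in the vague topology.*

*Proof.* Let $\phi\ge0$ be continuous and compactly supported. For each fresh head, put

$$
\phi_{h,e}=\phi(t_h,\theta_h,e,u_{h,e}),\qquad Y_h=\kappa^n\sum_e\phi_{h,e},\qquad \mu_h=\mathbb E[1-e^{-Y_h}\mid\mathcal F_{\tau,h}].
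$$

For large $\beta$, any head with $Y_h\ne0$ becomes flagged. Hence $Y_h$ is known once head $h$ has been processed.

The difference between $1-e^{-Y_h}$ and $\sum_e(1-e^{-\kappa^n\phi_{h,e}})$ is at most $Y_h$. It vanishes unless two of the $\phi_{h,e}$ are non-zero, which forces two gaps to be $\mathcal O(1/\beta)$. Fix $\epsilon>0$. With probability tending to one, the conditional means of these differences therefore sum to at most the $\phi\zeta^n$-mass of the closed set

$$
\Big\{\min_{e'\ne e}|\Delta_{e'}(X_{t,\tau},w)|\le\epsilon\Big\}.
$$

By (12) and Lemma 1(2), the $\phi\zeta_\tau$-mass of this set vanishes as $\epsilon\to0$. Lemma 11 now yields

$$
\sum_h\mu_h=\int\frac{1-e^{-\kappa^n\phi}}{\kappa^n}\,d\zeta^n+o_{\mathbb P}(1)\ \longrightarrow\ \mathcal I:=\int\frac{1-e^{-\kappa_\tau\phi}}{\kappa_\tau}\,d\zeta_\tau .
$$

The last integrand is read as $\phi$ when $\kappa=0$, and as $0$ when $\kappa=\infty$. Also, $\max_h\mu_h\to0$ in probability, because $\mu_h\le\zeta^n(\phi\mathbb 1_{t=t_h})$ and $\phi\zeta_\tau$ has no atoms in $t$.

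The partial products of $e^{-Y_h}/(1-\mu_h)$ form a martingale of mean one. Stop it just before the first $h$ with $\mu_h>1/2$ or $\sum_{h'\le h}\mu_{h'}>\mathcal I+1$. This is allowed because $\mu_h$ is predictable, and the stopped martingale is bounded by $e^{2\mathcal I+2}$.

With probability tending to one, no stopping occurs. Moreover, $\prod_h(1-\mu_h)\to e^{-\mathcal I}$ in probability. Hence $\mathbb Ee^{-\xi^n(\phi)}\to e^{-\mathcal I}$, which equals $\mathbb Ee^{-\xi_\tau(\phi)}$ in each of the three cases. ∎

### D.5 The Backward Pass

Let $A^n$ be the matrix-valued measure that places at $t_h$ the Jacobian used by hybrid head $h$, divided by $n$. The hybrid version of (3) is equation (6) with driver $A^n$ and terminal value $\nabla\ell(\hat X_{1,\tau})$.

Fix $R>0$ and split $A^n$ into four pieces.

1. *The value parts.* By Lemma 10, their distribution function converges uniformly to that of $B_{t,\tau}(X_{t,\tau})\,dt$.
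2. *The score parts of old heads.* Their total variation tends to zero in probability, since $\iota^n\to0$.
3. *The score terms of fresh heads with $|u_{h,e}|>R$.* By Lemmas 1(1) and 6, their expected total variation is at most $Ce^{-R}\mathcal D^n([0,1])$. The corresponding piece of $A_\tau$ has expected variation at most $Ce^{-R}$.
4. *The score terms of fresh heads with $|u_{h,e}|\le R$.* For large $\beta$, all such heads become flagged. This piece is therefore the integral of $p_{ij}p_{il}M_e(\hat x_{r(h),\tau},(w_h,\hat v_{h,\tau}))$ against $\xi^n$ on $\{|u|\le R\}$.

At $\zeta_\tau$-almost every point, the earlier adjoints are continuous at $t$, and all earlier gaps and all other current gaps are non-zero. By (10), the bounded integrand of the fourth piece converges continuously there to $\varsigma(u)J_{t,\tau}(X_{t,\tau},\theta,e)$. The measure $\xi_\tau$ almost surely gives no mass to a fixed $\zeta_\tau$-null set.

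Realise the convergence of Lemma 12 almost surely. If $\kappa\in\{0,\infty\}$, the distribution function of the fourth piece converges uniformly, by continuous mapping and the absence of atoms in $t$. If $0<\kappa<\infty$, the limit has finitely many atoms with $|u|\le R$, at distinct times in $(0,1)$. The atoms of $\xi^n$ converge to them one by one, which gives convergence in $J_1$.

Letting $R\to\infty$, we conclude that $A^n((0,\cdot])\Rightarrow A_\tau((0,\cdot])$ in $J_1$. The estimate for the third piece, taken with $R=0$, also shows that the total variation of $A^n$ is tight.

It remains to pass to the solutions. Along subsequences, we may assume almost sure convergence with bounded variations. After a time change, the distribution functions converge uniformly. Dropping the index $\tau$, we have

$$
\hat a_t-a_t=\hat a_1-a_1+\int_{(t,1]}(A^n-A)(dt')^Ta_{t'}+\int_{(t,1]}A^n(dt')^T(\hat a_{t'}-a_{t'}).
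$$

The terminal difference tends to zero. The first integral tends to zero uniformly by integration by parts, because $a$ has bounded variation. The discrete Grönwall lemma then gives uniform convergence after the time change. Hence $\hat a_{\cdot,\tau}\Rightarrow a_{\cdot,\tau}$ in $J_1$, and the induction is complete.

### D.6 Conclusion

Return to the unconditioned law. Realise the convergence of the paths almost surely, together with the convergence of $\mathcal P^n$, the vanishing fraction of flagged heads and Lemma 9. Lemma 10 then gives $\bar\varphi_\tau(y^n)\to\varphi_\tau(y)$ whenever $y^n\to y$. Since $\mathcal Y$ is compact, this convergence is uniform.

If $\kappa\in\{0,\infty\}$, the limit has continuous paths and is a measurable function of the data, whose law is fixed. Joint convergence in law with the data therefore implies convergence in probability, uniformly in $t$. ∎

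## Appendix E Proofs of Theorem 4 and Corollary 5

### E.1 The First Update

Fix a regular $y=y_0$ with $a^*:=\nabla\ell(y)\ne0$, and write $\eta=\eta_0$ and $\alpha=\alpha_1$. The matrix $O^TV$ is centred and independent of $w$. Hence $B_{t,0}=S_{t,0}=0$ and $X_{t,0}=y$.

We first note that

$$
\text{for every } i \text{ there is } e=(i,j,l) \text{ with } \Lambda_{e,y}(\chi_e=1)>0. \tag{13}
$$

Indeed, regularity implies that no three tokens are collinear. Choose an edge $[y^j,y^l]$ of their convex hull, and a non-zero vector that exposes it. Take a small $w$ for which $K^TQ\tilde y^i$ is a positive multiple of this vector. This is a smooth point of the quadric, and near it $\rho>0$ and $\chi_e=1$.

Put $G_\sigma(a,X)=\sum_ia^i(x^{\sigma(i)})^T$, so that $\langle a,P_\sigma(v)X\rangle=\langle O^TV,G_\sigma(a,X)\rangle$. The gradients of $\langle O^TV,G\rangle$ in $V$ and $O$ are $OG$ and $VG^T$. On each block, the first Adam update is $\psi(g)=g/(|g|+\varepsilon)$, which is odd and strictly monotone.

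Since $O$ and $V$ are independent and symmetric, the updated product satisfies

$$
\mathbb E_v\big[(\alpha O-\eta\psi(VG^T))^T(\alpha V-\eta\psi(OG))\big]=-\alpha\eta\,\mathcal M(G),
$$

where

$$
\mathcal M(G)=\mathbb E_v\big[O^T\psi(OG)+\psi(VG^T)^TV\big].
$$

The map $\mathcal M$ is bounded and Lipschitz. Strict monotonicity of $\psi$ gives

$$
\langle\mathcal M(G)-\mathcal M(G'),G-G'\rangle>0\qquad\text{for }G\ne G'. \tag{14}
$$

The trained field is therefore $F_{t,1}=F^{a_{t,0}}$, where $F^a$ is defined by

$$
\langle a',F^a(X)\rangle=-\alpha\eta\int\big\langle\mathcal M(G_{\sigma(y,w)}(a,y)),\,G_{\sigma(X,w)}(a',X)\big\rangle\,\pi_w(dw). \tag{15}
$$

The map $a\mapsto F^a(y)$ is injective. To see this, suppose that $F^a(y)=F^{a'}(y)$, and pair the difference with $a-a'$. By (14), $G_\sigma(a-a',y)=0$ for every pattern of positive probability. By (13) and Lemma 1(2), for each $i$ there are two such patterns that differ only at $i$. Subtracting gives $(a-a')^i(y^j-y^l)^T=0$, so $a=a'$.

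### E.2 Proof of Theorem 4(1)

Choose $i$ with $a^{*i}\ne0$, and take $e$ from (13). The vector

$$
M_e^Ta^*=\langle O^TVz_e,a^{*i}\rangle\,\nabla_X\Delta_e
$$

is non-zero on a set of positive intensity with $\chi_e=1$. Hence there is an $a'\ne a^*$ in the support of the values reached from $a^*$ by one jump.

For each $t\in[0,1)$, the path equal to $a'$ on $[0,t)$ and to $a^*$ on $[t,1]$ lies in the support of the law of $a_{\cdot,0}$. Indeed, for large $R$, the atoms with $|u|>R$ have small total effect with probability at least $1/2$. Independently, with positive probability, the atoms with $|u|\le R$ are absent, or consist of a single atom with approximately the prescribed time and effect. In particular, $a_{\cdot,0}$ is not deterministic.

By (15) and Grönwall's lemma, $\varphi_1(y)$ is a continuous function of the path $a_{\cdot,0}$. Let $\Phi^a_t$ be the flow of $F^a$. If $\varphi_1(y)$ were deterministic, then

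$$
\Phi^{a^*}_{1-t}\big(\Phi^{a'}_t(y)\big)=\Phi^{a^*}_1(y)\qquad\text{for all }t\in[0,1).
$$

Backward uniqueness would give $\Phi^{a'}_t(y)=\Phi^{a^*}_t(y)$. Differentiating at $t=0$ would then give $F^{a'}(y)=F^{a^*}(y)$, contradicting injectivity. ∎

### E.3 Proof of Theorem 4(2)

Both systems have $a_{\cdot,0}\equiv a^*$. At step $1$ they therefore share the autonomous field $F=F^{a^*}$ and the matrices $B$ and $S$. Since $\mathcal M$ is bounded, $F$ and $B$ are $\mathcal O(\eta)$. The matrix $S$ is bounded, and $B$ is continuous away from collisions. Take $y$ in the open set of the statement.

Let $\mathfrak a(t,X)$ be the adjoint of the $\infty$-system at time $t$, along the trajectory that passes through $X$ at that time. For small $\eta$, it is continuous near $(0,y)$, and

$$
a':=\mathfrak a(0,y)=a^*+\mathcal O(\eta).
$$

Suppose that the two adjoints agree for almost every $y_1$. Their equations differ only by the term $S^Ta$. The flow is bi-Lipschitz and the data density is positive near $y$, so $S(X)^T\mathfrak a(t,X)=0$ for almost every $(t,X)$ near $(0,y)$.

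By Proposition 2, the Lipschitz function $W=\langle a',F\rangle$ has gradient $(B+S)^Ta'$ almost everywhere. This gradient then has the essential limit $B(y)^Ta'$ at $y$. Hence $W$ is differentiable at $y$.

We now show that $W$ has a cusp at $y$. Fix a direction $Z$, and consider the second difference of (15) at $y\pm\epsilon Z$. If the pattern $\sigma(X,w)$ is frozen at $\sigma(y,w)$, the expression is linear in $X$ and cancels. Only changes of pattern contribute.

Write $\Delta_e(y,w)=\epsilon u$ and $\gamma_e=|\langle\nabla_X\Delta_e(y,w),Z\rangle|$. As $\epsilon\to0$, the gap changes sign at exactly one of $y\pm\epsilon Z$ if $0<|u|<\gamma_e$, and at neither if $|u|>\gamma_e$. Let $G^\pm(a)$ denote $G_\sigma(a,y)$ for the patterns on the two sides of the tie. Applying Lemma 1 with $1/\epsilon$ in place of $\beta$, and adding the contributions of $u>0$ and $u<0$, we obtain

$$
\lim_{\epsilon\downarrow0}\frac{W(y+\epsilon Z)+W(y-\epsilon Z)-2W(y)}{\alpha\eta\,\epsilon}
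=\sum_e\int\chi_e\gamma_e\big\langle\mathcal M(G^+(a^*))-\mathcal M(G^-(a^*)),\ G^+(a')-G^-(a')\big\rangle\,d\Lambda_{e,y}.
$$

The right-hand side is linear in $a'$, with coefficients independent of $\eta$. At $a'=a^*$, every term is non-negative by (14). Choose $i$ with $a^{*i}\ne0$ and $e$ as in (13). Then $G^+(a^*)-G^-(a^*)=a^{*i}z_e^T\ne0$ wherever $\chi_e=1$, so this term is positive for a suitable $Z$.

The sum therefore remains positive for all $\eta$ below some threshold $\eta^*(y)>0$, contradicting differentiability. For small enough $\eta$, the event $\{\eta<\eta^*(y_0)\}$ has positive probability. ∎

### E.4 Proof of Corollary 5

It suffices to treat subsequences on which $\beta$ and $\beta/(LH)$ converge in $[0,\infty]$.

Suppose first that $\beta\to\beta_\infty<\infty$, which is the regime of [12]. All integrands are then bounded and jointly continuous, and the linear interpolations of the states and adjoints are uniformly Lipschitz. Apply the compactness argument of Lemma 10 to both equations, inductively in $\tau$. It shows that the network and $(X^\beta,a^\beta)$ both converge to the unique solution of the mean ODE at $\beta_\infty$. Thus (7) holds.

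Next, take any sequence $\beta_m\to\infty$. By the case just treated, we can choose auxiliary networks with $H=1$ and depth $L_m\ge m\beta_m$ so large that (7) holds along them. By Theorem 3, these networks converge to the $0$-system. Hence $(X^\beta,a^\beta)$ converges to the $0$-system in probability as $\beta\to\infty$.

When $\beta\to\infty$, statement (7) is therefore equivalent to convergence of the states and adjoints to those of the $0$-system. By Theorem 3, this holds if $\kappa=0$. In the setting of Theorem 4, it fails for $0<\kappa<\infty$ by part 1, and for $\kappa=\infty$ by part 2. ∎
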